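# Completeness of Definable Temporal Relations over All Linear Orders: Decidable for Points, Undecidable for Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conradie, Durhan, and Sciavicco determined, for four classes of linear orders, which sets of basic relations between points and intervals are complete, that is, define all the others in first-order logic. We ask whether an algorithm can recognize completeness when the relations are given by arbitrary first-order formulas about the underlying order. For finite sets of relations between points, we prove that completeness is decidable over every finitely axiomatizable class of linear orders. For intervals, it is undecidable over the class of all linear orders and over the class of all unbounded ones. In both cases, the problem of whether a single binary relation between intervals defines Allen's relations is $\Sigma^0_1$-complete. The construction does not apply to the dense or the discrete orders.

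## 1. Introduction

A first-order language for time is fixed by choosing its objects, points or intervals, and a stock of primitive relations. For points the usual primitive is the order. For intervals there are the thirteen relations of Allen [All83], all of which can be recovered from *meets* [AH85]. Whenever other primitives are proposed, one wants to know whether they have lost any expressive power.

This paper studies whether that question can be answered mechanically. We admit as a primitive any relation described by a first-order formula about the order, such as *the two intervals meet, and the second has at least three internal points*. A proposed definition of one such relation from others can always be checked, because the theory of linear orders is decidable. The difficulty is to recognize that no definition exists. We prove that:

1. over every finitely axiomatizable class of linear orders, it is decidable whether a finite set of such relations between *points* defines the order;
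2. over all linear orders, and over all unbounded ones, it is undecidable whether one such binary relation between *intervals* defines *meets*.

**Previous Work and Motivations.** Conradie, Durhan, and Sciavicco [CDS18, CDS20] classified the complete and the incomplete subsets of the 26 basic point, interval, and mixed relations. Their method alternates between guessing definitions and constructing truth preserving relations that refute definability, until the two lists match. Our second result shows that no effective method of this kind extends to all definable interval relations over all linear orders. To our knowledge, neither of our two decision problems has been considered before.

The closest algorithmic result is due to Bodirsky, Pinsker, and Tsankov [BPT13]. They decide existential and primitive positive definability among the relations definable in certain homogeneous structures, including the rational order. We deal instead with full first-order definability, uniformly over a class of orders. Our positive result uses the cut-rank method of Bojańczyk and Ohlmann [BO24], who characterize definable transformations of finite graphs of bounded treewidth. We adapt it to infinite orders and derive a decision procedure.

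The contrast between our two results recalls reversibility of cellular automata, which is decidable on the line [AP72] and undecidable in the plane [Kar94]. Intervals do form a plane, with their endpoints as coordinates. However, Kari's proof labels the cells of the plane freely, whereas the labels that we can store in a linear order belong to the two axes. Overcoming this restriction is the main technical step.

Several ingredients of that step have earlier sources. Sequences built on the last nonzero digit in base $p$ were used for undecidability by Aanderaa and Lewis [AL74], and along lines of many slopes by Greenfeld and Tao [GT23]. Their constraints hold throughout the plane, while ours may be assumed only on one connected component of a graph. Self-simulation is familiar from tilings [DRS12], and the representation of affine maps by averages and carries is Kari's [Kar08]. Finally, the exchange of linked twins in Section 5 is in the spirit of [CFI92].

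**Structure of the paper.** Section 2 fixes the terminology, states the results we rely on, and outlines the argument. Section 3 treats point relations. Section 4 proves that a connectivity problem for pairs of bi-infinite words is undecidable, and Section 5 turns its instances into interval relations. Section 6 collects the results.

## 2. Basics

### 2.1. Syntax and semantics

We follow the setting of [CDS20]. Given a linear order $\mathbb D=\langle D,<\rangle$, an *interval* is a pair $I=[a,b]$ with $a<b$, and we write $I^-$ for $a$. The sets of basic point-point relations, of Allen's relations, and of all 26 basic relations are denoted by $\mathfrak P$, $\mathfrak I$, and $\mathfrak R$. We need two of them by name, *meets* and the left endpoint relation:
$$[a,b]\;34_{ii}\;[c,d]\iff b=c,\qquad\qquad [a,b]\;1_{ip}\;c\iff a=c.$$

The classes of all, of all discrete, of all dense, and of all unbounded linear orders are $\mathsf{Lin}$, $\mathsf{Dis}$, $\mathsf{Den}$, and $\mathsf{Unb}$. Each is finitely axiomatizable. Throughout, *countable* includes finite.

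**Definition 2.1.** A *definable point relation* of arity $k$ is given by a first-order formula in the language of linear orders with $k$ free variables. A *definable interval relation* of arity $k$ is given by such a formula with $2k$ free variables, which stand for the endpoints of the arguments. In decision problems, a relation is presented by its formula.

**Definition 2.2.** For a set $S$ of relations, $FO+S$ is the first-order language with symbols for the members of $S$ and without built-in equality. The set $S$ *defines* $r$ over a class $\mathrm C$ if a single $FO+S$-formula is equivalent to $r$ on all orders in $\mathrm C$. It is *$S'$-complete over* $\mathrm C$ if it defines every member of $S'$ over $\mathrm C$.

Thus $\mathfrak P$-completeness amounts to defining $<$. By [CDS18], the set $\{34_{ii}\}$ is $\mathfrak I$-complete and the set $\{34_{ii},1_{ip}\}$ is $\mathfrak R$-complete over $\mathsf{Lin}$.

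### 2.2. Tools for (un)definability and (un)decidability

To refute definability we use a special case of the truth preserving relations of [CDS20]. If a sort-respecting permutation of the points and intervals of $\mathbb D$ is an automorphism for $S$ but not for $r$, then $S$ does not define $r$ over any class containing $\mathbb D$. We also use Beth's theorem, compactness, the Löwenheim–Skolem theorem, and Ehrenfeucht–Fraïssé games [Hod93], together with the next two results.

**Theorem 2.3** (Rabin [Rab69]). *The monadic second-order (MSO) theories of the full binary tree and of the class of countable linear orders are decidable.*

An *affine system* consists of finitely many pairwise disjoint closed unit squares $U_\sigma\subset\mathbb R^2$ with integer corners, each with an affine map $f_\sigma:\mathbb R^2\to\mathbb R^2$ with rational coefficients. It is *immortal* if there are points $\xi_j$ and indices $\sigma_j$ such that
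$$\xi_j\in U_{\sigma_j}\quad\text{and}\quad \xi_{j+1}=f_{\sigma_j}(\xi_j)\qquad\text{for all } j\in\mathbb N.$$
Otherwise it is *mortal*.

**Theorem 2.4** (Hooper [Hoo66], Kari [Kar08]). *The halting problem is many-one reducible to the mortality of affine systems.*

Hooper reduces halting to the mortality of Turing machines, and Kari reduces the latter to the mortality of affine systems.

### 2.3. Strategy

For points, incompleteness means that two different orders induce the same relations. We give a decidable test which either establishes incompleteness or bounds how much two such orders can interleave. In the second case one order is MSO-definable from the other, and Rabin's theorem applies.

For intervals, we write letters into a linear order. A pair of positions is then a node of a graph whose edges depend on the nearby letters. We represent each node by two intervals and design a relation that cannot distinguish them directly if the node is *open*, a local condition. The relation does, however, match the two representatives of a node with those of each neighbour. It will be complete exactly when no connected component can consist entirely of open nodes.

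It remains to force any such component, however thin, to simulate an infinite computation. A letter at a position divisible exactly by $p^j$ will contain a prediction of its surroundings at scale $p^j$. The component checks this prediction along straight paths of length $p^j$, whose nodes in turn check the predictions at all smaller scales.

## 3. Decidability Results for Point Relations

In this section $\mathrm C$ is finitely axiomatizable, and $S$ is a finite set of definable point relations of arity at most $k$, where $k\ge1$. An *ambiguous pair* consists of two different orders on one set, both in $\mathrm C$, that induce the same relations $S$.

**Lemma 3.1.** *The set $S$ is $\mathfrak P$-complete over $\mathrm C$ if and only if there is no countable ambiguous pair.*

*Proof.* A definition of $<$ excludes ambiguous pairs. Conversely, if there is no countable ambiguous pair, there is none at all by Löwenheim–Skolem. Beth's theorem then gives a definition of $<$ from $S$ and equality.

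Call two points *indiscernible* if replacing one by the other in a single argument of a relation of $S$ never changes its truth value. This is expressible in $FO+S$. Transposing two distinct indiscernible points would produce an ambiguous pair. Hence indiscernibility defines equality. ∎

### 3.1. Ranks and components

Let $X\subseteq D$. Call $\bar x,\bar x'\in X^k$ equivalent if, for every $\bar y\in(D\setminus X)^k$, the tuples $\bar x\bar y$ and $\bar x'\bar y$ satisfy the same atomic $S$-formulas. The *rank* of $X$ is the number of equivalence classes; this is the cut-rank of [BO24]. It depends only on the relations $S$, and "$X$ has rank at most $n$" is a first-order property of $\langle D,<,X\rangle$. The *components* of $X$ with respect to an order are its maximal nonempty convex subsets.

**Lemma 3.2.**

1. *There is $n_0$ such that every initial segment of every linear order has rank at most $n_0$.*
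2. *If $S$ is $\mathfrak P$-complete over $\mathrm C$, then every set of finite rank in an order of $\mathrm C$ has finitely many components.*

*Proof.* (1) Let $t$ bound the quantifier depth of the formulas presenting $S$. If $X$ is an initial segment, the depth-$t$ type of $\bar x\bar y$ is determined by the depth-$t$ types of $\bar x$ in $X$ and of $\bar y$ in $D\setminus X$. There are only finitely many such types.

(2) We may assume that $X$ and its complement are nonempty. Equip $X$ with one $k$-ary predicate for each equivalence class. Equip $D\setminus X$ with one $k$-ary predicate for each class and each atomic formula $\alpha$, holding of $\bar y$ when $\alpha(\bar x,\bar y)$ holds for the tuples $\bar x$ of that class. Both signatures are finite.

The relations $S$, and therefore $<$, are first-order definable in the disjoint union of these two structures, with a predicate for $X$. So there is $t$ such that, for $a\in X$ and $b\notin X$, the truth of $a<b$ depends only on the depth-$t$ types of $a$ and $b$ in their own structures. Points in different components of $X$ are separated by some $b\notin X$, and hence have different types. There are finitely many types. ∎

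### 3.2. Definability of a second order

Order the tree $\{0,1\}^*$ so that each node lies above its left subtree and below its right subtree. Every countable linear order is isomorphic to a prefix-closed subset of this tree: insert its elements one at a time into a binary search tree.

The next lemma uses the idea of coding an additive labelling by unary predicates, as in [Col10].

**Lemma 3.3.** *Given $N$, one can compute an MSO formula $\psi_N(x,y,\bar Z)$ of the binary tree with the following property. Let $D$ be prefix-closed, with the order $<$ just described. Let $<'$ be a linear order on $D$ in which every $<$-initial segment has at most $N$ components. Then $\psi_N$ defines $<'$ for some values of the set parameters $\bar Z$.*

*Proof.* Number the $<'$-components of each $<$-initial segment in $<'$-increasing order. For initial segments $X\subseteq Y$, inclusion of components gives a partial map $h(X,Y)$ on $\{1,\dots,N\}$. These maps satisfy $h(X,Z)=h(Y,Z)\circ h(X,Y)$. For a nonempty $<$-convex set $W$, put $h(W)=h(X,X\cup W)$, where $X$ is the set of points below $W$. Let $h(\emptyset)$ be the identity.

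The parameters describe $D$ and give each $a\in D$ four labels, each from a finite set:

- the map $h(\{a\})$;
- the value of $h$ on the subtree of $D$ rooted at $a$;
- the number $\iota(a)$ of the component of $\{x: x\le a\}$ that contains $a$;
- the number $\pi(a)$ of components of $\{x: x<a\}$ that lie $<'$-below $a$.

Let $a<b$ and $W=\{x: a<x<b\}$. Then $a$ lies in component number $h(W)(\iota(a))$ of $\{x: x<b\}$. Consequently
$$a<'b\iff h(W)(\iota(a))\le\pi(b).$$

The set $W$ is a finite disjoint union of convex pieces. Each piece is a node of the tree path from $a$ to $b$, or a subtree rooted at a child, off this path, of a node of the path. Thus $h(W)$ is the composite, in the order $<$, of the labels of a definable finite set of nodes. An MSO formula evaluates this composite by guessing its partial composites. ∎

**Lemma 3.4.** *It is decidable whether $S$ is $\mathfrak P$-complete over $\mathrm C$.*

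*Proof.* Using Theorem 2.3, search for a number $n_0$ as in Lemma 3.2(1). Next decide whether some countable order of $\mathrm C$ has a set of rank at most $n_0$ with infinitely many components. This is an MSO question, since finiteness is MSO-definable in linear orders. If the answer is yes, $S$ is incomplete by Lemma 3.2(2).

Otherwise, compactness and Löwenheim–Skolem give a bound $N$ on the number of components of sets of rank at most $n_0$, valid throughout $\mathrm C$. Find such an $N$ by search. In an ambiguous pair $(<,<')$, every $<$-initial segment has rank at most $n_0$. Its rank is the same for both orders, so it has at most $N$ components in $<'$.

By Lemmas 3.1 and 3.3, $S$ is therefore incomplete exactly when there are a prefix-closed set $D$ and parameters $\bar Z$ for which $\psi_N$ defines an order that forms an ambiguous pair with $<$ on $D$. This is an MSO sentence about the binary tree, and we decide it by Theorem 2.3. ∎

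## 4. Undecidability Results for Pairs of Tapes

Fix an affine system $\mathcal A$, with $f_\sigma(\xi)=A_\sigma\xi+\beta_\sigma$. All the finite objects constructed in this section are computable from $\mathcal A$.

### 4.1. Letters and the graph of two tapes

We use the maximum norm and its operator norm. Let $Q$ be a common denominator of the coefficients of $\mathcal A$. Choose an integer $C_0$ with $C_0\ge\|A_\sigma\|+\|\xi\|+1$ for every $\sigma$ and every $\xi$ in the union of the squares.

For a prime $p$, a *core* is a tuple $\gamma=(w,\sigma,z,c)$, where:

- $w$ is a residue modulo $p^2$ that is not divisible by $p$;
- $\sigma$ is an index of $\mathcal A$, and $z$ is a corner of $U_\sigma$;
- $c\in\frac1Q\mathbb Z^2$ and $\|c\|\le C_0p$.

We call $w=w(\gamma)$ the *address* of $\gamma$, and its residue $\delta(\gamma)$ modulo $p$ the *digit* of $\gamma$. Digits are never zero. Congruences are modulo $p$ unless stated otherwise.

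The set $\Gamma$ of cores has size $O(p^4)$. Number its elements in binary, and let $\mathcal B$ be the family of subsets obtained by fixing the value of one bit. Then $|\mathcal B|=O(\log p)$, and for any cores $\gamma\ne\gamma'$ some member of $\mathcal B$ contains $\gamma$ but not $\gamma'$.

Now fix $R\ge2$ and a prime $p$ such that $2R^2<p<4R^2$ and the range $(R/2,R]$ contains at least $12|\mathcal B|$ primes. By Chebyshev's estimates this is possible for all large $R$.

Take disjoint sets $P_0,P_1,P_2$ of $4|\mathcal B|$ primes each from that range. For $0<|e|\le R$, put $P(e)=P_{(i+1)\bmod3}$ if $|e|\in P_i$, and $P(e)=P_0$ if $|e|$ belongs to none of the three sets. Let
$$\Delta=\{(e,q),\ (q,e)\ :\ 0<|e|\le R,\ q\in P(e)\}.$$

**Lemma 4.1.** *The vectors listed in the definition of $\Delta$ are pairwise linearly independent modulo $p$.*

*Proof.* Each vector has coprime coordinates, because $q$ is prime and $q\ne|e|<2q$. So two parallel vectors agree up to sign. Within either of the two families, positivity of $q$ makes them identical. If $(e,q)=\pm(q',e')$, then $|e|=q'$ belongs to some $P_i$. Hence $|e'|=q\in P_{i+1}$ and $q'\in P_{i+2}$, with indices modulo 3, a contradiction. Thus any two listed vectors have a nonzero determinant, and its absolute value is at most $2R^2<p$. ∎

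A pair of cores $(\gamma,\gamma')$ has *direction* $d\in\Delta$ if $(\delta(\gamma),\delta(\gamma'))$ is a multiple of $d$ modulo $p$. By Lemma 4.1, a pair has at most one direction.

For each $e$, partition $P(e)$ into groups of four primes, one group for each $B\in\mathcal B$. For $q$ in the group of $B$, define the *tests*
$$T_{(e,q)}=\{(\gamma,\gamma'):\gamma\in B\text{ and }(\gamma,\gamma')\text{ does not have direction }(e,q)\},$$
$$T_{(q,e)}=\{(\gamma,\gamma'):\gamma'\in B\text{ and }(\gamma,\gamma')\text{ does not have direction }(q,e)\}.$$

**Definition 4.2.** A *letter* is a sequence of cores $\lambda[e]=(w_e,\sigma_e,z_e,c_e)$, for $|e|\le R$, that satisfies the following conditions.

- **(A1)** If $p\nmid w_0+e$, then $w_e\equiv w_0+e\pmod{p^2}$.
- **(A2)** If $w_0+e\equiv ph\pmod{p^2}$ with $p\nmid h$, then $w_e\equiv h\pmod p$.
- **(A3)** If $w_0\not\equiv1\pmod p$, then $\sigma_0=\sigma_{-1}$ and $c_0=c_{-1}+f_{\sigma_0}(z_0)$.
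- **(A4)** If $w_0\equiv1\pmod p$, then $\sigma_0=\sigma_{-2}$ and $c_0=c_{-2}+f_{\sigma_0}(z_0)-\varepsilon pz_{-1}$. Here $\varepsilon=0$ if $w_0\equiv1\pmod{p^2}$, and $\varepsilon=1$ otherwise.

Let $\Lambda$ be the set of letters. A *tape* is a sequence $u\in\Lambda^{\mathbb Z}$, and we write $\bar u_a=u_a[0]$ for its core at $a$. The *window* of $a$ is the set of integers at distance at most $R$ from $a$. The tape is *regular at $a$* if there is a *phase* $\phi$ such that $\delta(\bar u_{a+e})\equiv\phi+e$ whenever $|e|\le R$ and $p\nmid\phi+e$.

Given tapes $u,v$, we call the elements of $\mathbb Z^2$ *nodes*. For a node $x=(a,b)$ and a vector $d=(d_1,d_2)\in\Delta$, we say that:

- $x$ *has direction* $d$ if $(\bar u_a,\bar v_b)$ has direction $d$;
- $x$ *passes* $d$ if $(\bar u_a,\bar v_b)\in T_d$;
- $x$ *predicts* $d$ if $(u_a[d_1],v_b[d_2])\in T_d$;
- $x$ *emits* $d$ if it has direction $d$ or predicts $d$.

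A node that passes $d$ does not have direction $d$.

**Definition 4.3.** The undirected graph $G(u,v)$ joins $x$ to $x+d$ whenever $x$ emits $d$ and $x+d$ has direction $d$. A node $x=(a,b)$ is *open* if:

- **(O1)** $u$ is regular at $a$ and $v$ is regular at $b$;
- **(O2)** $x$ has a direction $d$, and $x-d$ emits $d$;
- **(O3)** for every $d$ that $x$ emits, $x+d$ either has direction $d$ or passes $d$.

A *live set* is a nonempty set of open nodes that is closed under adjacency.

Equivalently, a nonempty set $K$ is live when all its nodes satisfy (O1)–(O3), with $x-d\in K$ in (O2) and with $x+d\in K$ in the first alternative of (O3). Whether a node is open, and which nodes are its neighbours, depends only on the letters in the windows of its two coordinates.

### 4.2. From orbits to live sets

**Lemma 4.4.** *If $\mathcal A$ is immortal, then some pair of tapes has a live set.*

*Proof.* Let $(\xi_j,\sigma_j)_{j\in\mathbb N}$ witness immortality. Put $\ell(m)=m-\lfloor m/p\rfloor$ for $m\in\mathbb Z$. Taking floors coordinatewise, define
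$$z_j(m)=\lfloor\ell(m)\xi_j\rfloor-\lfloor\ell(m-1)\xi_j\rfloor,$$
$$c_j(m)=A_{\sigma_j}\lfloor\ell(m)\xi_j\rfloor+\ell(m)\beta_{\sigma_j}-p\big\lfloor\ell(\lfloor m/p\rfloor)\,\xi_{j+1}\big\rfloor .$$

If $p\nmid m$, then $\ell(m)=\ell(m-1)+1$, so $z_j(m)$ is a corner of $U_{\sigma_j}$. If $p\mid m$, then $\ell(m)=\ell(m-1)$ and $z_j(m)=0$. Subtraction gives
$$c_j(m)-c_j(m-1)=\begin{cases}f_{\sigma_j}(z_j(m))&\text{if }p\nmid m,\\ -p\,z_{j+1}(m/p)&\text{if }p\mid m.\end{cases}\tag{1}$$
The integer $\ell(m)-p\,\ell(\lfloor m/p\rfloor)$ is the difference of the remainders of $m$ and of $\lfloor m/p\rfloor$ modulo $p$, so its absolute value is less than $p$. Since $f_{\sigma_j}(\xi_j)=\xi_{j+1}$, we obtain
$$\|c_j(m)\|\le p\|\xi_{j+1}\|+\|A_{\sigma_j}\|+p\le C_0p.$$

For $p\nmid m$, define the core
$$g(p^jm)=(m\bmod p^2,\ \sigma_j,\ z_j(m),\ c_j(m)).$$
Fix $d^*\in\Delta$. To define $u$, set $g(0)=g(d_1^*)$, and put
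$$u_{p^jm}[e]=g\big(p^j(m+e)\big)\quad\text{for } p\nmid m,\qquad\qquad u_0=u_{d_1^*}.$$
Define $v$ in the same way, using $d_2^*$. Conditions (A1) and (A2) are immediate, and (A3) and (A4) follow from (1). Both tapes are regular at every $a$, with phase $a$, so (O1) holds everywhere.

Say that a node has *level* $j$ if both its coordinates are divisible by $p^j$ and neither by $p^{j+1}$. The origin has level $\infty$. By construction:

(†) if a node $x$ of finite level $j$ predicts $d$, then $x+p^jd$ passes $d$.

Let $K$ be the least set that contains the line $\mathbb Zd^*$ and obeys the following rule: if $x\in K$ has level $j\le\infty$ and predicts $d$, then $x+md\in K$ for $0<m<p^j$. Write such an $m$ as $p^im_0$ with $p\nmid m_0$. Then $x+md$ has level $i$ and digits $m_0d$, so its direction is $d$. Likewise, every node of $\mathbb Zd^*$ has a level and has direction $d^*$.

Let $y\in K$ have direction $d$. The node $y-d$ belongs to $K$, and it either has direction $d$ or is the node $x$ from which the rule produced $y$. In both cases it emits $d$. This proves (O2).

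For (O3), let $y\in K$ emit $d$. Suppose first that $y$ predicts $d$. If its level is $0$, then $y+d$ passes $d$ by (†). If its level is positive, then $y+d$ lies in $K$ and has direction $d$. Suppose next that $d$ is the direction of $y$. Then $y+d$ is either the next node of the same line or segment in $K$, or the endpoint $x+p^jd$ of that segment, which passes $d$ by (†). Hence $K$ is live. ∎

### 4.3. From live sets to orbits

We now consider arbitrary tapes. The first lemma shows that every wrong prediction can be tested.

**Lemma 4.5.** *Let $x=(a,b)$ be a node, let $k=\delta(\bar v_b)$, let $0<|e|\le R$, and let $\gamma$ be a core different from $u_a[e]$. Then $x$ predicts a vector $d=(e,q)$ such that $p\nmid k+q$, and no pair $(\gamma,\gamma')$ with $\delta(\gamma')\equiv k+q$ has direction $d$ or belongs to $T_d$. The same holds with the tapes exchanged.*

*Proof.* Choose $B\in\mathcal B$ that contains $u_a[e]$ but not $\gamma$, and consider the four primes $q$ in its group in $P(e)$. They are distinct modulo $p$.

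A pair with digits $(h,k+q)$ has direction $(e,q)$ exactly when $q(h-e)\equiv ek$. Since $p\nmid ek$, for each $h$ this holds for at most one of the four primes. Discard that prime for $h=\delta(\gamma)$ and for $h=\delta(u_a[e])$, and also discard the prime with $p\mid k+q$, if there is one.

Some $q$ remains. By (A1), $\delta(v_b[q])\equiv k+q$, so $(u_a[e],v_b[q])\in T_{(e,q)}$. The other assertions follow from the choice of $q$ and from $\gamma\notin B$. ∎

In particular, for every $e$ with $0<|e|\le R$, every node emits a vector with first coordinate $e$, and a vector with second coordinate $e$.

Let $K$ be a *connected* live set. The phase of a window is determined modulo $p$ by any three consecutive positions in it, since for any two candidate phases one of these positions is constrained by both. The windows of adjacent nodes share at least three positions on each tape. After shifting the two tapes, we may therefore assume the following.

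(∗) If $(a,b)\in K$, then $\delta(\bar u_n)\equiv n$ for every $n$ in the window of $a$ with $p\nmid n$. The same holds for $v$ and the window of $b$.

Call a node *inner* if neither of its coordinates is divisible by $p$.

**Lemma 4.6.** *Let $K$ be a live set satisfying (∗).*

1. *Every node of $K$ is inner or belongs to $p\mathbb Z^2$. If $(a,b)\in K$ is inner, then $u_a[e]=\bar u_{a+e}$ and $v_b[e]=\bar v_{b+e}$ for all $|e|\le R$.*
2. *If $X\in K\cap p\mathbb Z^2$ emits $d$, then for $0<m<p$ the node $X+md$ is inner, lies in $K$, and has direction $d$.*
3. *If $x\in K$ is inner and has direction $d$, then for some $0<m<p$ the node $x-md$ lies in $K\cap p\mathbb Z^2$ and emits $d$.*

*Proof.* (1) Let $x=(a,b)\in K$ with $p\nmid b$, so that $\delta(\bar v_b)\equiv b$. Suppose that $u_a[e]\ne\bar u_{a+e}$; then $e\ne0$. Apply Lemma 4.5 with $\gamma=\bar u_{a+e}$ to obtain $d=(e,q)$. By (∗), $\delta(\bar v_{b+q})\equiv b+q$. Thus $x$ emits $d$, while $x+d$ neither has direction $d$ nor passes $d$. This contradicts (O3), so $u_a[e]=\bar u_{a+e}$ for all $e$.

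Suppose now that $p\mid a$, and let $i=\delta(\bar u_a)$. Choose $e\in\{1,-1\}$ with $p\nmid i+e$. The digit of $u_a[e]$ is $i+e$ by (A1), and the digit of $\bar u_{a+e}$ is $e$ by (∗). Hence $i\equiv0$, which is impossible. So $x$ is inner. Exchanging the tapes completes the proof.

(2) Use induction on $m$. The node $X+(m-1)d$ lies in $K$ and emits $d$. By (∗) at that node, $X+md$ has digits $md$, and hence direction $d$. The two nodes are therefore adjacent.

(3) By (∗), $x\equiv md$ for some $0<m<p$. By (O2), $x-d$ lies in $K$ and emits $d$. If $m>1$, then $x-d\equiv(m-1)d$ is again inner and has direction $d$, and we repeat the step. ∎

The next lemma is the self-simulation step. Put $u'_a=u_{pa}$ and $v'_b=v_{pb}$.

**Lemma 4.7.** *If $K$ is a live set satisfying (∗), then $K'=\{x:px\in K\}$ is a live set for $(u',v')$.*

*Proof.* The set $K'$ is nonempty by Lemma 4.6(1,3). A node $x$ of $G(u',v')$ carries the same two letters as the node $px$ of $G(u,v)$. So the two nodes have the same direction, and they emit and pass the same vectors. Fix $x=(a,b)\in K'$ and put $X=px$.

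*Condition (O2).* Let $d$ be the direction of $X$. Then $X-d\in K$ is congruent to $(p-1)d$, so it is inner and has direction $d$. By Lemma 4.6(3), $X-pd$ lies in $K$ and emits $d$.

*Condition (O3).* If $X$ emits $d$, then $X+(p-1)d$ lies in $K$ and emits $d$, by Lemma 4.6(2). So $X+pd$ either passes $d$, or has direction $d$ and lies in $K$.

*Condition (O1).* We treat $u'$; the argument for $v'$ is symmetric. For an inner node $y\in K$ with first coordinate $s$, condition (∗) lets us define $\kappa(y)$ modulo $p$ by $w(\bar u_s)\equiv s+p\kappa(y)\pmod{p^2}$. By Lemma 4.6(1), (A1), and (A2), every $n$ in the window of $s$ satisfies
$$w(\bar u_n)\equiv n+p\kappa(y)\pmod{p^2}\qquad\text{if }p\nmid n,\tag{2}$$
$$\delta(\bar u_n)\equiv n/p+\kappa(y)\qquad\text{if }p\mid n\text{ and }p\nmid n/p+\kappa(y).\tag{3}$$
By (2), two inner nodes of $K$ have the same $\kappa$ if their windows on $u$ share a position not divisible by $p$.

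The node $X$ emits vectors $d$ with $d_1=1$, $d_1=R$, and $d_1=-R$. Each gives a segment of inner nodes $X+md\in K$, for $0<m<p$, along which $\kappa$ is constant. The three segments start at the first coordinates $pa+1$, $pa+R$, and $pa-R$. The window of $pa+1$ shares the position $pa+1$ with that of $pa+R$, and the position $pa-1$ with that of $pa-R$. So all three segments have the same value $\kappa$.

The windows along the last two segments cover all positions from $p(a-R)$ to $p(a+R)$. By (3), $u'$ is regular at $a$, with phase $a+\kappa$. ∎

**Lemma 4.8.** *Let $K$ be a live set and $n\in\mathbb N$. There is a node $X=(a,b)\in K$ with the following property. Whenever $X$ emits $d$ and $0<m<p^n$, the node $X+md$ lies in $K$ and has direction $d$. Moreover, writing $m=p^jm_0$ with $p\nmid m_0$, and $s=a+md_1$, we have*
$$\delta(\bar u_s)\equiv m_0d_1\qquad\text{and}\qquad u_s[e]=\bar u_{s+p^je}\quad\text{for all }|e|\le R.$$

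*Proof.* Use induction on $n$, simultaneously for all tapes. The case $n=0$ is vacuous. For the inductive step, pass to a connected component of $K$ and shift the tapes so that (∗) holds. By Lemma 4.7, the hypothesis for $n-1$ applies to $K'$ and yields a node $X'$. Put $X=pX'$.

Write $m=pm'+i$ with $0\le i<p$. If $i=0$, the assertions are those for $X'$ and $m'$, rescaled by $p$. If $i>0$, then $X+pm'd$ lies in $K\cap p\mathbb Z^2$ and emits $d$, because it is either $X$ or a node with direction $d$. The assertions, now with $j=0$, follow from Lemma 4.6(1,2) and (∗). ∎

**Lemma 4.9.** *If some pair of tapes has a live set, then $\mathcal A$ is immortal.*

*Proof.* Fix $n\ge2$. Apply Lemma 4.8 with an emitted vector such that $d_1=1$, and shift $u$ so that $a=0$. For $j<n$, let *row $j$* consist of the cores
$$\bar u_{p^jm}=(w_j(m),\sigma_j(m),z_j(m),c_j(m)),\qquad 0<m<p^{n-j},\quad p\nmid m.$$
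It has $L_j=(p-1)p^{n-j-1}$ entries. Its entry with index $m$ has digit $m$, and the letter at that position lists the actual cores $\bar u_{p^j(m+e)}$. So (A1)–(A4) apply to these cores. In particular, $\sigma_j(m)$ has a constant value $\sigma_j$ along the row.

By (A1), $w_j(m)\equiv m+p\kappa\pmod{p^2}$ for a constant $\kappa$ depending on the row. We claim that $\kappa\equiv0$ when $j\le n-2$. Choose $h\in\{1,2\}$ with $p\nmid h+\kappa$. Condition (A2), applied at $m=ph+1$ with $e=-1$, says that the entry of row $j+1$ with index $h$ has digit $h+\kappa$. That digit is $h$, which proves the claim.

For $j\le n-2$, add the equations (A3) and (A4) over all entries of row $j$ except the first. By the claim, the terms with $\varepsilon=1$ occur exactly at the indices $m=pm'+1$ with $m'$ an index of row $j+1$. We obtain
$$c_j(p^{n-j}-1)-c_j(1)=\sum_{m\ne1}f_{\sigma_j}(z_j(m))-p\sum_{m'}z_{j+1}(m').$$

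Let $\eta_j$ be the mean of the vectors $z_j(m)$ over row $j$. By convexity, $\eta_j\in U_{\sigma_j}$. Divide the last equation by $L_j=pL_{j+1}$. Since $f_{\sigma_j}$ is affine and there are finitely many cores, this gives
$$\|f_{\sigma_j}(\eta_j)-\eta_{j+1}\|\le C_1/L_j,$$
with $C_1$ independent of $n$ and $j$.

Now let $n\to\infty$. By a diagonal argument, there is a subsequence along which, for every $j$, the index $\sigma_j$ is eventually constant and $\eta_j$ converges. The limits witness immortality. ∎

**Lemma 4.10.** *If $\mathcal A$ is mortal, there is $N\ge1$ such that, for all tapes $u,v$, every node of $G(u,v)$ is within graph distance $N$ of a node that is not open.*

*Proof.* Let $V_N$ be the set of pairs of tapes for which the origin has this property. The sets $V_N$ increase with $N$ and are open in the compact space $\Lambda^{\mathbb Z}\times\Lambda^{\mathbb Z}$. They cover it, because otherwise the component of the origin would be a live set for some pair, contrary to Lemma 4.9. Hence one $V_N$ is the whole space. Shifting the tapes gives the statement for every node. ∎

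## 5. Completeness and Incompleteness Results for Interval Relations

### 5.1. The relation

We keep the system $\mathcal A$ and its alphabet $\Lambda$. Assign distinct integers $n(\lambda)\ge2$ to the letters, and let $\mathbb D$ be any linear order.

A *block* of $\mathbb D$ is a finite convex set whose least element has no direct predecessor and whose greatest element has no direct successor. A *marker with letter $\lambda$* is the least element of a block of size $n(\lambda)$. The direct successor $b^+$ of a marker $b$ exists and is not a marker. For a marker $a$ and $e\in\mathbb Z$, let $a\oplus e$ be the marker $e$ steps from $a$ in the suborder of markers, if there is one.

A *site* is a pair $(a,b)$ of markers with $a<b$. It is *open* if:

- the markers $a\oplus e$ and $b\oplus e$ exist for all $|e|\le R$;
- $a\oplus R<b\oplus(-R)$;
- the origin is an open node for tapes that carry, at each position $e$ with $|e|\le R$, the letters of $a\oplus e$ and of $b\oplus e$, respectively.

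In that case, for each neighbour $(e,e')$ of the origin, we declare the sites $(a,b)$ and $(a\oplus e,b\oplus e')$ *adjacent* to each other. Sites that are not open are *closed*.

The *twins* of a site $(a,b)$ are the *even* twin $[a,b]$ and the *odd* twin $[a,b^+]$. An interval is a twin of at most one site. If $I$ is the odd twin of an open site $(a,b)$, put $\rho(I)=b$. For every other interval, let $\rho(I)$ be its right endpoint. Note that $I^-<\rho(I)$ always holds.

**Definition 5.1.** Let $M(I,J)$ mean that $\rho(I)=J^-$. Let $E(I,J)$ mean that $I=J$, or that $I$ and $J$ are twins of the same parity belonging to adjacent sites. Put
$$r_{\mathcal A}=M\cup E.$$

All block sizes and marker distances mentioned above are bounded. Thus $r_{\mathcal A}$ is a definable binary interval relation, and its formula is computable from $\mathcal A$.

### 5.2. Completeness in the class $\mathsf{Lin}$

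**Lemma 5.2.** *If $\mathcal A$ is mortal, then $\{r_{\mathcal A}\}$ defines $34_{ii}$ over $\mathsf{Lin}$.*

*Proof.* Take $N$ from Lemma 4.10. We first show that, in any linear order, every open site $(a,b)$ is within $N$ adjacency steps of a closed site.

Form tapes from the letters of $a\oplus e$ and $b\oplus e$, using arbitrary letters where these markers do not exist. Take a path of length at most $N$ from the origin to a node that is not open. We can follow this path through adjacent sites as long as the sites are open, since an open site has complete windows that agree with those of the tapes. An open site corresponds to an open node, so we meet a closed site by the end of the path.

We now build the definition. The relation $E$ is symmetric. The relation $M$ is asymmetric, since it strictly increases left endpoints. The two are disjoint, because $E(I,J)$ implies $J^-<\rho(I)$; for adjacent sites this follows from $a\oplus R<b\oplus(-R)$. Therefore
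$$E(I,J)\leftrightarrow r_{\mathcal A}(I,J)\wedge r_{\mathcal A}(J,I),\qquad M(I,J)\leftrightarrow r_{\mathcal A}(I,J)\wedge\neg r_{\mathcal A}(J,I).$$

We use two facts about $\rho$:

(a) if $c$ has a direct predecessor $c'$, then $\rho([c',c])=c$;

(b) if $c$ has none, then $\rho([a,c])=c$ for every $a<c$.

Consider the following definitions:
$$\begin{aligned}
\mathrm{Beg}(I,J)&\leftrightarrow\forall H\,(M(H,I)\leftrightarrow M(H,J)),\\
\mathrm{End}(I,J)&\leftrightarrow\forall H\,(M(I,H)\leftrightarrow M(J,H)),\\
I\prec J&\leftrightarrow\exists H\,\big(\mathrm{Beg}(H,I)\wedge(M(H,J)\vee\exists H'(M(H,H')\wedge M(H',J)))\big),\\
\mathrm{Pred}(I)&\leftrightarrow\exists H\,\big(\mathrm{End}(H,I)\wedge\neg\exists H'(\mathrm{End}(H',I)\wedge H\prec H')\big),\\
\mathrm{Op}(I)&\leftrightarrow\exists J\,\big(\mathrm{Beg}(I,J)\wedge\mathrm{End}(I,J)\wedge\neg E(I,J)\big).
\end{aligned}$$

They have the following meanings.

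- $\mathrm{Beg}(I,J)$ holds exactly when $I^-=J^-$, since by (a) and (b) every point other than a least one is a value of $\rho$.
- $\mathrm{End}(I,J)$ holds exactly when $\rho(I)=\rho(J)$, since every point other than a greatest one is a left endpoint.
- $I\prec J$ holds exactly when $I^-<J^-$. One direction follows because $M$ increases left endpoints. For the other, take $H=[I^-,J^-]$. If $M(H,J)$ fails, then $H=[a,b^+]$ is the odd twin of an open site, and $H'=[b,b^+]$ is a witness.
- $\mathrm{Pred}(I)$ holds exactly when $\rho(I)$ has a direct predecessor, again by (a) and (b).
- $\mathrm{Op}(I)$ holds exactly for the twins of open sites. Indeed, two distinct intervals agree in left endpoint and in $\rho$ precisely when they are the twins of one open site, and such twins are not $E$-related.

Among twins, $\neg\mathrm{Op}\wedge\mathrm{Pred}$ therefore selects exactly the odd twins of closed sites. The relation $E$ is reflexive, and it leads from twins only to twins of the same parity. By the first part of the proof, the odd twins of open sites are defined by
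$$\begin{aligned}\mathrm{Odd}(I)\leftrightarrow{}&\mathrm{Op}(I)\wedge\exists J_1\dots J_N\,\big(E(I,J_1)\wedge E(J_1,J_2)\wedge\dots\wedge E(J_{N-1},J_N)\\&\qquad\wedge\neg\mathrm{Op}(J_N)\wedge\mathrm{Pred}(J_N)\big).\end{aligned}$$

The right endpoint of $I$ is the direct successor of $\rho(I)$ if $\mathrm{Odd}(I)$ holds, and is $\rho(I)$ otherwise. Hence
$$\begin{aligned}I\;34_{ii}\;J\leftrightarrow{}&\big(\neg\mathrm{Odd}(I)\wedge M(I,J)\big)\ \vee\\&\big(\mathrm{Odd}(I)\wedge\exists H\,(M(I,H)\wedge H\prec J\wedge\neg\exists H'(H\prec H'\wedge H'\prec J))\big).\end{aligned}$$
None of these formulas uses equality. ∎

### 5.3. Incompleteness in the class $\mathsf{Unb}$

Recall that a linear order is *scattered* if it contains no copy of $\mathbb Q$.

**Lemma 5.3.** *If $\mathcal A$ is immortal, there is a countable, scattered, unbounded linear order over which $\{r_{\mathcal A},1_{ip}\}$ does not define $34_{ii}$.*

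*Proof.* By Lemma 4.4, there are tapes $u,v$ with a live set $K$. Identify each number $n(\lambda)$ with a chain of that size, and take the ordered sum
$$\mathbb D=\sum_{a\in\mathbb Z}\big(n(u_a)+\mathbb Z\big)\ +\ \sum_{b\in\mathbb Z}\big(n(v_b)+\mathbb Z\big).$$
This order is countable, scattered, and unbounded. Its blocks are exactly the displayed finite chains.

Identify the sites having one marker in each half with the nodes of $G(u,v)$. Such a site is open exactly when the node is. The sites adjacent to a member of $K$ are exactly its neighbours in $G(u,v)$, and so they belong to $K$.

Let $\zeta$ exchange the two twins of every site in $K$, and fix all other intervals and all points. It preserves left endpoints. It also preserves $\rho$, because the sites of $K$ are open. Hence it is an automorphism for $1_{ip}$ and for $M$. It is an automorphism for $E$, because two adjacent sites are either both in $K$ or both outside it.

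Finally, let $(a,b)$ be a site in $K$. The interval $[a,b]$ meets $[b,b^+]$, which $\zeta$ fixes, whereas $\zeta([a,b])=[a,b^+]$ does not. So $\zeta$ breaks $34_{ii}$. ∎

## 6. Harvest: Points versus Intervals in $\mathsf{Lin}$ and $\mathsf{Unb}$

**Theorem 6.1.**

1. *Let $\mathrm C$ be a finitely axiomatizable class of linear orders, such as $\mathsf{Lin}$, $\mathsf{Dis}$, $\mathsf{Den}$, or $\mathsf{Unb}$. It is decidable whether a given finite set of definable point relations is $\mathfrak P$-complete over $\mathrm C$.*
2. *Let $\mathrm C$ be a class of linear orders that contains all countable, scattered, unbounded ones. Given a definable binary interval relation $r$, it is undecidable whether $\{r\}$ is $\mathfrak I$-complete over $\mathrm C$, and it is undecidable whether $\{r,1_{ip}\}$ is $\mathfrak R$-complete over $\mathrm C$. For $\mathsf{Lin}$ and $\mathsf{Unb}$, both problems are $\Sigma^0_1$-complete.*

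*Proof.* Part (1) is Lemma 3.4.

For part (2), suppose that $\mathcal A$ is mortal. By Lemma 5.2 and the facts recalled in Section 2.1, $\{r_{\mathcal A}\}$ is $\mathfrak I$-complete and $\{r_{\mathcal A},1_{ip}\}$ is $\mathfrak R$-complete over $\mathsf{Lin}$, and hence over $\mathrm C$. If $\mathcal A$ is immortal, both statements fail over $\mathrm C$ by Lemma 5.3. By Theorem 2.4, the halting problem is therefore many-one reducible to each of the two problems.

Over $\mathsf{Lin}$ or $\mathsf{Unb}$, the correctness of a proposed definition translates into the validity of a first-order sentence about linear orders. This is decidable by Theorem 2.3 and Löwenheim–Skolem. Enumerating definitions shows that both problems belong to $\Sigma^0_1$. ∎

**Corollary 6.2.** *Over $\mathsf{Lin}$, and over $\mathsf{Unb}$, the following hold for definable binary interval relations $r$.*

1. *The formulas presenting a relation $r$ for which $\{r\}$ is not $\mathfrak I$-complete cannot be effectively enumerated.*
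2. *No computable function of the formula for $r$ bounds the quantifier depth needed to define $34_{ii}$ from $r$ in all cases where a definition exists.*

*Proof.* An enumeration as in (1), run alongside the enumeration of definitions, would decide completeness. For (2), the $FO+\{r\}$-formulas of a given depth with two free variables have, up to logical equivalence, a computable finite set of representatives. A computable bound would let us decide completeness by testing them all. ∎

## 7. Conclusions

Every first-order sentence about intervals translates into one about points, so validity is decidable for both sorts. Completeness separates them. Over all linear orders, and over all unbounded ones, it is decidable for finite sets of definable point relations and undecidable for one definable binary interval relation.

The undecidability result has two limits.

1. The formula for $r_{\mathcal A}$ quantifies over points in order to read letters. We make no undecidability claim for relations given by quantifier-free formulas, such as unions of Allen's relations.
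2. The construction needs orders with many finite blocks, which $\mathsf{Den}$ and $\mathsf{Dis}$ do not contain. For these two classes, Theorem 6.1 covers point relations only.
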